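# The Price of Replanning in Active 3D Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

The active mapping method of Zimmermann et al. plans depth-measuring rays for the next $L$ positions of a vehicle, fires those of the first position, and plans again. Its approximation guarantee concerns a single plan. We analyze the rays that are actually fired.

Suppose that each voxel can be measured from at most $R$ consecutive positions. In the method's planning model, with fixed coverage probabilities, we prove that the loop achieves at least $1/(\min\{L,R\}+1)$ of the best possible loss reduction, whether its plans are greedy or optimal. This fraction cannot be improved (i) for the greedy planner when $R\ge2$, or (ii) for an optimal planner when $R>L$. Both examples work for every ray budget, in voxel scenes with a straight path and a suitably chosen set of ray directions. For $L\ge R$, and rays that may cover arbitrary sets of voxels, optimal replanning can achieve as little as $O(1/R)$, however long the horizon.

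## 1. Introduction

A solid-state lidar steers each ray separately, but it can fire only a limited number of rays at each position. Zimmermann, Petříček, Šalanský and Svoboda [1] choose these rays by greedily minimizing the expected loss of an occupancy map over a horizon of $L$ positions. Let $E$ be the initial loss and $\mathrm{OPT}$ the smallest achievable loss. For one position they bound the loss of the greedy plan by $E/e+(1-1/e)\mathrm{OPT}$, and they give a weaker bound for $L$ positions.

The vehicle, however, executes only the first position of each plan. One might hope that the guarantee carries over to the whole drive, or that it would do so with a better planner or a longer horizon. We show that none of this is true in the worst case. With no restriction on visibility, the best bound on the final loss $f$ in the planning model is

$$
f\le \frac{L}{L+1}\,E+\frac1{L+1}\,\mathrm{OPT}. \tag{1}
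$$

The bound is the same for greedy and optimal plans, and it deteriorates as the horizon grows. For every $L\ge2$ we construct a scene in which horizon $1$ removes almost all of the loss, while optimal planning with horizon $L$ removes about $1/(L+1)$ of it. This happens even with noiseless measurements and exact Bayesian map updates.

The cause is that a position skips a voxel when the plan assigns that voxel to a later position. The later position appears in $L-1$ earlier plans and can be assigned a different voxel in each, yet it fires only once. Section 4 bounds the resulting loss, Section 5 constructs the examples, and Section 6 shows what is recovered by replanning less often.

## 2. Previous work

Computing one plan is an instance of monotone submodular maximization under a partition matroid. Fisher et al. [2] show that the greedy algorithm achieves half of the optimal gain. They prove the same when the parts are processed one at a time, which is the case $L=1$ of (1). Calinescu et al. [3] achieve $1-1/e$ in polynomial time. The prioritized planner of [1] is a form of Minoux's lazy greedy algorithm [4]. It makes the greedy selections up to ties, so our results apply to it.

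Receding horizons are widely used in robotic information gathering [5, 6]. Rezazadeh and Kia [6] use submodularity to bound the quality of the plan within each horizon. We are not aware of an earlier bound on the executed solution of the problem studied here for $L\ge2$.

Failures of lookahead are known in other settings. Lin et al. [7] show that receding horizon control for load balancing need not improve with the prediction window. Müller and Grüne [8] give a controller that waits forever, for arbitrarily long horizons, because it prefers a particular phase at the end of the horizon. They repair it by executing several steps of each plan, and Schwenkel et al. [9] repair it by discounting. Our examples for optimal planning exploit a related end effect. A coverage objective, however, cannot be stalled completely (Theorem 4.1), and we determine how much can be lost. Mirrokni et al. [10] show that foresight of selfish players can destroy a constant welfare guarantee in basic-utility games. In our setting, a single planner optimizes the true objective.

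## 3. Overview of the replanning loop

The vehicle visits positions $1,\dots,T$. Position $t$ has a finite set $V_t$ of rays. A set of rays is *feasible* if it contains at most $K$ rays of each position. Voxel $i$ has loss $\epsilon_i\ge0$, and ray $j$ fails to cover it with probability $p_{ij}$. As in [1], the cost of a set $J$ is

$$
f(J)=\sum_i\epsilon_i\prod_{j\in J}p_{ij}.
$$

We put $E=f(\emptyset)$ and let $\mathrm{OPT}$ be the minimum cost of a feasible set over the whole path. The *gain* is $g(J)=E-f(J)$, and $g(X\mid B)=g(X\cup B)-g(B)$. Explicitly,

$$
g(X\mid B)=\sum_i\epsilon_i\prod_{j\in B}p_{ij}\Big(1-\prod_{j\in X\setminus B}p_{ij}\Big). \tag{2}
$$

This quantity is nonnegative, nonincreasing in $B$, and subadditive in $X$.

An instance has *span* at most $R$ if, for each voxel $i$ with $\epsilon_i>0$, all rays with $p_{ij}<1$ belong to some $R$ consecutive positions. Taking $R\ge T$ imposes no restriction. We write $D=\min\{L,R\}$.

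**Algorithm 1 (Replanning).** Set $S_1=\emptyset$. For $t=1,\dots,T$:

1. Given the fired rays $S_t$, compute a feasible plan $P_t$ for the *window* $t,\dots,\min\{t+L-1,T\}$.
2. Fire $G_t=P_t\cap V_t$ and set $S_{t+1}=S_t\cup G_t$.

The result is $G=S_{T+1}$. The *optimal* planner maximizes $g(P_t\mid S_t)$. The *greedy* planner of [1] repeatedly adds a ray of largest marginal gain among the positions of the window whose budget is not exhausted, until no ray can be added. A *run* is an execution with any resolution of ties.

## 4. Approximation ratio of the loop

Let $a_t=g(G_t\mid S_t)$, so that $\sum_t a_t=g(G)$. We first bound what a position could add to the plan made at that position.

**Lemma 4.1.** *For either planner and every $X\subseteq V_t$ with $|X|\le K$,*

$$
g(X\mid S_t\cup P_t)\le a_t.
$$

*Proof.* For the optimal planner, put $F=P_t\setminus G_t$. The plan $F\cup X$ is feasible, hence

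$$
g(X\mid S_t\cup P_t)\le g(X\mid S_t\cup F)\le g(G_t\mid S_t\cup F)\le a_t.
$$

The greedy planner selects all of $V_t$ if $|V_t|\le K$, and the claim is then trivial. Otherwise, let $j_1,\dots,j_K$ be the rays of $G_t$ in order of selection, and let $\Delta_1,\dots,\Delta_K$ be their marginal gains when selected. Write $X\setminus G_t=\{x_1,\dots,x_k\}$. Ray $x_r$ was available when $j_r$ was selected, so $g(\{x_r\}\mid S_t\cup P_t)\le\Delta_r$. Also,

$$
\Delta_r\le g(\{j_r\}\mid S_t\cup\{j_1,\dots,j_{r-1}\}).
$$

Summing gives $g(X\mid S_t\cup P_t)\le\sum_r\Delta_r\le a_t$. $\square$

The lemma conditions on rays that may never be fired. We account for all such rays together, working backwards from the end of the path.

**Theorem 4.1.** *On an instance of span at most $R$, every run with either planner satisfies*

$$
g(G)\ge\frac{E-\mathrm{OPT}}{D+1},
\qquad\text{that is,}\qquad
f(G)\le\frac{D}{D+1}E+\frac{1}{D+1}\mathrm{OPT}.
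$$

*Proof.* Let $O$ be an optimal feasible set. Define

$$
Q_s=(O\cap V_s)\ \cup\bigcup_{t=\max\{1,s-D+1\}}^{s-1}(P_t\cap V_s),
\qquad
B_s=G\cup\bigcup_{r>s}Q_r.
$$

Thus $Q_s$ is a union of at most $D$ subsets of $V_s$, each of size at most $K$. Let $X$ be one of them.

The set $B_s$ contains $S_s$ and all rays of $P_s$ at positions $s,\dots,s+D-1$. If $P_s$ has further rays, then $D=R$, and those rays share no voxel of positive loss with $X$. By (2), conditioning on them does not change the marginal gain of $X$. Hence

$$
g(X\mid B_s)\le g(X\mid S_s\cup P_s)\le a_s.
$$

Subadditivity gives $g(Q_s\mid B_s)\le Da_s$. Adding $Q_T,Q_{T-1},\dots,Q_1$ to $G$ in this order, we obtain

$$
g(O)\le g(G)+\sum_s g(Q_s\mid B_s)\le(D+1)\,g(G).\qquad\square
$$

## 5. Scenes attaining the bound

We describe the examples as *covering instances*, in which every $p_{ij}$ is $0$ or $1$ and a ray is identified with the set of voxels it covers. Any position may also have *empty* rays, which cover no voxel of positive loss. These affect none of the arguments.

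Section 5.1 converts certain covering instances into voxel scenes. Sections 5.2 and 5.3 match Theorem 4.1 for the two planners, and Section 5.4 treats optimal planning with $L\ge R$.

### 5.1. From forests to voxel scenes

A *road scene* consists of a unit voxel grid with occupancy probabilities $q_i$, equally spaced positions on a straight line, and a finite set of ray directions shared by all positions. We use the sensor model of [1]. The loss $\epsilon_i$ is the binary entropy $\mathcal H(q_i)$. If ray $j$ misses voxel $i$, then $p_{ij}=1$. Otherwise, $1-p_{ij}$ is the probability that (i) all voxels before $i$ on the ray are empty and (ii) voxel $i$ or a later voxel is occupied. The directions and the sensor range are chosen as part of the construction.

A covering instance is a *forest instance* if the rays of each position are pairwise disjoint and its bipartite ray–voxel incidence graph has no cycle.

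**Lemma 5.1.** *For every forest instance there are road scenes of the same span, indexed by small $\kappa>0$, with the following properties. Their nonempty rays correspond to those of the instance. For every set $J$, the quantity $f(J)/\kappa$ tends to the cost of $J$ in the instance as $\kappa\to0$. For sufficiently small $\kappa$, every run in the scene is also a run on the instance with the empty rays added.*

*Proof.* We first draw the instance in a plane, with position $t$ at $(t,0)$. A point $v=(x,h)$ with $h>0$ has *bearing* $\beta(t,v)=(x-t)/h$ from position $t$. We place the voxels at distinct rational points and maintain the following property:

> For $(t,v)\ne(t',v')$, we have $\beta(t,v)=\beta(t',v')$ exactly when $t=t'$ and $v,v'$ belong to a common ray of position $t$.

Root each tree at a voxel and place its voxels in order of depth. Put the root at $(x,1)$, choosing $x$ so that all its bearings are new.

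Any other voxel $v$ has a parent ray $j$, belonging to some position $t_0$. The parent voxel of $j$ is already placed, with some bearing $\beta$ from $t_0$. Put $v=(t_0+\beta h,h)$. For $t\ne t_0$, the bearings

$$
\beta(t,v)=\beta+(t_0-t)/h
$$

are distinct, and they are new for all but finitely many $h$. The only placed voxels that share a ray with $v$ are those of $j$. A suitable rational $h>0$ therefore preserves the property.

Take the bearings of the nonempty rays as the common set of directions. By the property, each half-line from a position in one of these directions contains either exactly the voxels of one ray of that position, or no voxel.

Scale the drawing so that all positions and placed points are voxel centers, and each half-line is at distance greater than $1$ from every placed point it does not contain. Give a placed voxel of instance loss $\epsilon_i$ the occupancy $q_i<1/2$ with $\mathcal H(q_i)=\kappa\epsilon_i$. Behind all placed voxels, and within sensor range, put a wall with $q=1$ that every ray hits. All remaining voxels have $q=0$.

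If ray $j$ contains a placed voxel $i$, then $p_{ij}$ is at most the total occupancy of the placed voxels, which tends to $0$. Otherwise $p_{ij}=1$. This proves the convergence of the costs.

Both planners make their choices by comparing costs of sets of rays, and there are finitely many such sets. For small $\kappa$, every strict comparison in the instance also holds in the scene. A best choice in the scene is then a best choice in the instance. $\square$

The lemma also applies when the map is updated from actual measurements. Draw the true occupancies independently with probabilities $q_i$, and update the map by Bayes' rule after each noiseless measurement. With probability $1-o(1)$, all placed voxels are empty. Each fired ray then sets $q_i=0$ on its placed voxels, and the planner's costs divided by $\kappa$ have the same limits as above. In every other case, the final entropy lies between $0$ and $E$. Theorems 5.1 and 5.2 therefore also hold for the expected entropy of the final map, which is its expected logistic loss.

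### 5.2. Greedy planning

**Theorem 5.1.** *Let $K,L\ge1$, $R\ge2$ and $\eta>0$. There is a road scene of span at most $R$ with $\mathrm{OPT}\le\eta E$ in which every run with the greedy planner has*

$$
g(G)\le\Big(\frac1{D+1}+\eta\Big)E.
$$

*Proof.* We use $D+1$ positions and call position $D$ the *hub*. On these positions, take $K$ copies of the following rays, with disjoint voxels in different copies.

| Position | Ray | Voxels |
|---|---|---|
| $t<D$ | main | $v_t$ |
| $t<D$ | idle | $z_t,\ y_t$ |
| $D$ | promise $\tau$, for $1\le\tau<D$ | $v_\tau,\ z_\tau$ |
| $D$ | decoy | $d,\ d'$ |
| $D$ | reserve | $u$ |
| $D+1$ | final | $d$ |

Let $0<\mu<1/(D+1)$. Voxels $v_t,d,u$ have loss $1$, voxels $y_t,d'$ have loss $\mu$, and $z_t$ has loss $(D+1-t)\mu$. This is a forest instance of span at most $\max\{D,2\}\le R$.

We show by induction that each position $t<D$ fires its $K$ idle rays. The hub lies in the window because $D\le L$. Since $z_1,\dots,z_{t-1}$ have been covered, promise $\tau$ has gain $1$ for $\tau<t$, and gain $1+(D+1-\tau)\mu$ for $\tau\ge t$. Every other ray has gain at most $1+\mu$.

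The planner therefore begins by selecting the $K$ copies of promise $t$. After that, the main rays of position $t$ have gain $0$, while each of its idle rays retains gain $\mu$. The idle rays are selected and fired, as claimed.

At position $D$, the decoys have gain $1+\mu$ and all other rays have gain at most $1$, so the decoys are fired. Position $D+1$ then gains nothing.

Per copy, the run gains $1+O(D^2\mu)$ out of an initial loss of $D+1+O(D^2\mu)$. Firing the main, reserve and final rays would leave only $O(D^2\mu)$. Take $\mu$ small and apply Lemma 5.1. $\square$

### 5.3. Optimal planning

An optimal planner could always keep the rest of its previous plan. To make it abandon a voxel, we offer it a slightly better voxel just beyond the window, which it later abandons in turn.

**Theorem 5.2.** *Let $K,L\ge1$ and $\eta>0$. There is a road scene of span at most $L+1$ with $\mathrm{OPT}\le\eta E$ in which every run with the optimal planner has*

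$$
g(G)\le\Big(\frac1{L+1}+\eta\Big)E.
$$

*If $L\ge2$, every run with horizon $1$ in the same scene has $f(G)\le\eta E$.*

*Proof.* Fix a large $N$. Hub $k$ is position $kL$, for $1\le k\le N$. The *ordinary* position $(k,i)$ is position $(k-1)L+i$, for $1\le k\le N+1$ and $1\le i<L$. Take $K$ disjoint copies of the following rays, omitting the undefined voxel $d_0$.

| Position | Ray | Voxels |
|---|---|---|
| $(k,i)$ | main | $v_{k,i}$ |
| $(k,i)$ | idle | $y_{k,i}$ |
| hub $k$ | promise $\phi$, for $1\le\phi<L$ | $v_{k,\phi},\ v_{k+1,\phi}$ |
| hub $k$ | decoy | $d_k$ |
| hub $k$ | reserve | $u_k,\ d_{k-1}$ |

For $0<\mu<1/((N+1)L)$, put

$$
w_{k,i}=1+(kL-i)\mu,\qquad \delta=\mu/2.
$$

The losses of $v_{k,i},d_k,u_k,y_{k,i}$ are $w_{k,i},w_{k,0},1,\delta$, respectively. The promises with a fixed index form a path in the incidence graph, with main rays attached as leaves. All other components are paths. This is therefore a forest instance, and its span is at most $L+1$.

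We claim that, up to position $NL$, ordinary positions fire their idle rays and hubs fire their decoys. Suppose this holds before $t=(k-1)L+i$, where $k\le N$ and $1\le i\le L$. The window consists of hub $k$, the positions $(k,\phi)$ with $\phi\ge i$, and the positions $(k+1,\phi)$ with $\phi<i$.

Fix the rays selected at the hub. The best response of an ordinary position is to select all main rays that the hub has not covered, and to fill its remaining budget with idle rays. Covering a voxel whose main ray is in the window is thus worth only $\delta$ to the hub. Since the hub's rays are disjoint, the gain of the plan is a constant plus the sum of the following values over the rays selected at the hub.

| Ray | Value |
|---|---|
| promise $\phi<i$ | $w_{k,\phi}+\delta$ |
| promise $\phi\ge i$ | $w_{k+1,\phi}+\delta$ |
| decoy | $w_{k,0}$ |
| reserve | $1$ |

The last entry uses the fact that $d_{k-1}$ is absent or already covered.

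If $i<L$, promise $i$ has strictly the largest value. Every optimal plan selects its $K$ copies, so position $(k,i)$ fires its idle rays. If $i=L$, the second row is absent and the decoy has strictly the largest value. This proves the claim.

Let $\mu\to0$ with $N$ fixed. Per copy, the initial loss tends to $(N+1)(L-1)+2N$. The run gains at most $N+L-1+o(1)$, counting the decoys and the last $L-1$ positions. Firing all main and reserve rays leaves only $d_N$ and the voxels $y_{k,i}$, with total loss $1+o(1)$. The first assertion follows for large $N$.

Finally, let $L\ge2$ and run the loop with horizon $1$. Each $v_{k,i}$ is covered at position $(k,i)$ at the latest. Hub $1$ fires the copies of promise $1$, because $w_{2,1}>w_{1,0}$, and leaves $d_1$ uncovered. Inductively, each later hub has reserves of gain at least $2$, while its other rays have gain less than $2$, so it fires the reserves. At most $u_1$, $d_N$ and the voxels $y_{k,i}$ remain in each copy. Lemma 5.1 transfers both assertions to a road scene. $\square$

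Adding unreachable voxels increases $E$, $\mathrm{OPT}$ and $f(G)$ by the same amount. In the ranges covered by Theorems 5.1 and 5.2, the bound of Theorem 4.1 is therefore tight at every ratio $\mathrm{OPT}/E\in(0,1)$.

### 5.4. Horizons longer than the span

In the preceding example, one hub reaches past both ends of the window. For a long horizon we replace it by a chain of hubs that must make the same choice. Agreement is enforced by complementary halves of a cube, a device familiar from the set-cover reduction of Lund and Yannakakis [11]. The resulting instances are not forests, and we do not claim that they are road scenes.

**Theorem 5.3.** *Let $L\ge R\ge2$ and $\eta>0$. For $K=1$ there is a covering instance of span at most $R$ with $\mathrm{OPT}\le\eta E$ in which every run with the optimal planner has*

$$
g(G)\le\Big(\frac8{R+5}+\eta\Big)E.
$$

*For arbitrary $K$, the same holds with $22/(R+19)$ in place of $8/(R+5)$.*

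*Proof.* Let $K=1$, $M=R-1$ and $n=\lceil L/M\rceil$. Choose integers $m_1,\dots,m_n\in[1,M]$ with sum $L$, and extend them with period $n$. Let $N$ be a large multiple of $n$. For $0\le k\le N+n$, hub $k$ is at position $s_k=1+m_1+\dots+m_k$. For $k\ge1$, block $k$ consists of the ordinary positions $(k,i)=s_{k-1}+i$ with $1\le i<m_k$. For small $\mu>0$, put

$$
w_{k,i}=1+(kM-i)\mu,\qquad\delta=\mu/(4n).
$$

As before, position $(k,i)$ has a main ray $\{v_{k,i}\}$ of loss $w_{k,i}$ and an idle ray $\{y_{k,i}\}$ of loss $\delta$.

Block $k$ also has a set $U_k$ of voxels indexed by binary vectors $(\omega_0,\dots,\omega_{M-1})$. Its total loss is $4w_{k,0}$, spread evenly. Let $U_k^{\phi,b}$ be the half on which $\omega_\phi=b$. For each *phase* $\phi\in\{0,\dots,M-1\}$, hub $k\ge1$ has the ray

$$
U_k^{\phi,0}\cup U_{k+1}^{\phi,1}\cup\{v_{k,\phi},v_{k+1,\phi}\},
$$

with undefined voxels omitted. Hub $0$ has only the phase-$0$ ray $U_1^{0,1}$. Each voxel of block $k$ is covered only from positions $s_{k-1},\dots,s_k$, so the span is at most $R$.

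We claim that, up to position $s_N$, ordinary positions fire their idle rays and hubs fire phase $0$. In this range, an optimal plan selects a ray at every hub $j$ of its window, because only hub $j$ can cover the all-ones voxel of $U_{j+1}$. In particular, the claim holds at hub $0$.

Suppose it holds before $t=s_{k-1}+i$, where $1\le k\le N$ and $1\le i\le m_k$. The window ends at $s_{k+n-1}+i-1$ and contains hubs $k,\dots,k+n-1$. Let their phases be $\phi_k,\dots,\phi_{k+n-1}$, and let the ordinary positions respond optimally. The gain has the following parts.

- In $U_k$, the half $U_k^{0,1}$ is already covered. The plan gains $2w_{k,0}$ if $\phi_k=0$, and $w_{k,0}$ otherwise.
- In $U_j$, for $k<j<k+n$, it gains $4w_{j,0}$ if $\phi_{j-1}=\phi_j$, and $3w_{j,0}$ otherwise.
- In $U_{k+n}$, it always gains $2w_{k+n,0}$.
- Every voxel whose main ray is in the window is covered. If a hub covers it, its ordinary position gains an additional $\delta$. These additions total at most $2n\delta=\mu/2$.
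- The plan covers $v_{k,\phi_k}$ in addition if $1\le\phi_k<i$, and $v_{k+n,\phi_{k+n-1}}$ if $i\le\phi_{k+n-1}<m_k$.

Up to a constant and a term in $[0,\mu/2]$, the gain is therefore

$$
\Psi=A(\phi_k)+B(\phi_{k+n-1})-\sum_{j=k+1}^{k+n-1}w_{j,0}\,\mathbf 1[\phi_{j-1}\ne\phi_j],
$$

where

$$
A(\phi)=w_{k,\phi}\mathbf 1[\phi<i],\qquad
B(\phi)=w_{k+n,\phi}\mathbf 1[i\le\phi<m_k].
$$

If the phases are not all equal, then

$$
\Psi\le w_{k,0}+\max B-w_{k+1,0}\le\max B-\mu.
$$

If they all equal $\phi$, then $\Psi=A(\phi)+B(\phi)$, and at most one of these two terms is nonzero.

For $i<m_k$, the common phase $i$ gives $\Psi=w_{k+n,i}=\max B$, which exceeds every alternative by at least $\mu$. Every optimal plan then covers $v_{k,i}$ from hub $k$, so position $(k,i)$ fires its idle ray. For $i=m_k$, we have $B=0$, and the common phase $0$ exceeds every alternative by at least $\mu$. This proves the claim.

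It follows that no $v_{k,i}$ with $k\le N$ is ever covered. On the other hand, the main rays together with phase $0$ at every hub cover everything except the voxels $y_{k,i}$. As $\mu\to0$, each period of $n$ blocks has loss $L-n$ in its voxels $v_{k,i}$ and $4n$ in its sets $U_k$. For large $N$ and sufficiently small $\mu$, we thus have $\mathrm{OPT}\le\eta E$ and

$$
\frac{g(G)}E\le\frac{4n}{L+3n}+\eta\le\frac8{R+5}+\eta,
$$

where the last step uses $n\le2L/M$.

For arbitrary $K$, take $K$ disjoint copies. For each hub and each copy, add one voxel of loss $7$ to all rays of that hub in that copy. For small $\mu$, the other voxels of any ray have total loss less than $7$. If a plan misses a copy at some hub, it can be improved by using a free slot, or by replacing one of two rays in another copy. Every optimal plan therefore selects exactly one ray per copy at each hub, and the analysis applies to each copy separately. The limiting fraction becomes $11n/(L+10n)\le22/(R+19)$. $\square$

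## 6. Replanning less often

Suppose the vehicle fires the first $m$ positions of each plan before planning again, where $1\le m\le L$. The worst case then depends on how many plans a position appears in.

**Theorem 6.1.** *With either planner, this loop satisfies*

$$
g(G)\ge\frac{E-\mathrm{OPT}}{\lceil L/m\rceil+1}.
$$

*If the span is unrestricted, the constant is best possible for both planners and every $K$, even on road scenes.*

*Proof.* Divide the path into consecutive groups of $m$ positions. Lemma 4.1 holds with a group in place of a position and any feasible $X$ within that group. For the optimal planner, the exchange is unchanged. For the greedy planner, match the rays separately at each position, and sum the increments of the group's rays in their order of selection. Each plan meets at most $L'=\lceil L/m\rceil$ groups, so the proof of Theorem 4.1 applies with $D=L'$.

For tightness, take the instances of Theorems 5.1 and 5.2 for horizon $L'$ and unrestricted span. Insert $m-1$ positions with only empty rays after each position. Every window then contains the same original positions as before, and Lemma 5.1 still applies. $\square$

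For long horizons, the standard shifting argument [12] gives a sharp contrast with Theorem 5.3. Let $L\ge R$, cut the path every $L$ positions with a uniformly random offset, and execute an optimal plan for each piece in full. Take an optimal set $O$ and discard its rays at the first $R-1$ positions after each cut. Its remaining rays in a piece share no voxel of positive loss with earlier pieces, so the plan for that piece gains at least as much as they do. Each position is discarded with probability $(R-1)/L$. Summing the marginal gains of $O$ in path order gives

$$
\mathbb E\,g(G)\ge\Big(1-\frac{R-1}{L}\Big)(E-\mathrm{OPT}).
$$

For fixed $R$, the optimal planner thus approaches the optimum as $L$ grows when its plans are executed in this way. Called at every position, it can remain at a fraction $O(1/R)$ on covering instances.

## 7. Conclusions

In the planning model of [1], the greedy loop guarantees exactly $1/(\min\{L,R\}+1)$ of the achievable loss reduction for $R\ge2$. Optimal planning has the same guarantee when $R>L$, and on general instances it improves the guarantee by at most a constant factor for any $L$. Executing more of each plan does improve it.

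The examples use small differences between voxel losses and specially chosen ray directions, so they do not predict performance on typical driving data. For optimal planning with $L\ge R$, we leave open both the exact constant and whether the $O(1/R)$ behavior occurs in road scenes.
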